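# ON THE CLARKE SUBDIFFERENTIAL OF AN INTEGRAL FUNCTIONAL RESTRICTED TO A SUBSPACE OF $L_p$, $1\le p<\infty$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An integral functional, with a normal integrand on a finite dimensional space, is restricted to a translate of an arbitrary closed subspace $V$ of $L_p$. We assume a lower growth condition and a qualification condition in measure, which is automatic for locally Lipschitz integrands. Every Clarke subgradient is then the sum of a selection of the subdifferential of the integrand and a limit in measure of elements of $V^\perp$. We determine the directions in which Giner's bound for the Clarke derivative holds for all such integrands. For $p\ne1,2$, the multipliers can always be taken in $V^\perp$ itself if and only if $L_p/V$ has no quotient isomorphic to $\ell_p$.

*AMS subject classification:* 49J52, 46E30, 28B20.
*Key words and phrases:* Integral functional, epi-derivative, multiplier, convergence in measure.

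## 0. Introduction.

Let $f$ be a normal integrand with values in $\mathbb R\cup\{\infty\}$ and consider on $L_p$, $1\le p<\infty$, the functional
$$I_f(x)=\int_\Omega^* f\big(\omega,x(\omega)\big)\,d\mu(\omega).$$
E. Giner [10] proved that a lower growth condition on $f$ is enough to give
$$(I_f)^\uparrow(x;y)\le I_{f^\uparrow(x;.)}(y),\qquad \partial^\uparrow I_f(x)\subset L_q\big(\partial^\uparrow f(x)\big).\tag{0.1}$$
Cases of equality and extensions to Banach-valued functions have since been obtained in [11, 12] and, most recently, in [8, 9]. These results concern the whole space $L_p$. We ask what remains of (0.1) when the variable is confined to $x+V$, where $V$ is a closed subspace.

If $I_f$ is Lipschitz, the estimates pass to every $V$, with multipliers in $V^\perp$ (see [5]). The question therefore arises only in the generality of [10]. The proof given there can leave the point at rest on the small set where the integrand behaves badly, and such a cut-off destroys linear constraints. Rockafellar's sum rule [17] requires a functional that is directionally Lipschitzian on $L_p$, which may fail even for quadratic integrands. M. Bivas and M. Minkov [2] treat the particular constraint arising from a differential inclusion, by means of a Filippov estimate. For convex functionals of entropy type, it has long been known that multipliers may have to be sought outside the dual space, in particular among almost everywhere limits [3, 6, 14, 20]. We know of no result for a general subspace without convexity.

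Let $J$ be equal to $I_f$ on $x+V$ and to $\infty$ elsewhere, and let $\widetilde W$ be the closure of $V^\perp$ for convergence in measure. Under Giner's growth condition and a qualification condition (Q), we prove that
$$\partial^\uparrow J(x)\subset L_0\big(\partial^\uparrow f(x)\big)+\widetilde W,$$
and that
$$J^\uparrow(x;y)\le I_{f^\uparrow(x;.)}(y)\quad\text{for every }y\in V\text{ such that}\quad\int^*\langle z,y\rangle\,d\mu\ge0\ \text{ for all }z\in\widetilde W.$$
Condition (Q) is automatic when $V=L_p$, so (0.1) is a special case. It is also automatic when $f(\omega,.)$ is Lipschitz near $x(\omega)$, however the constants and neighbourhoods depend on $\omega$.

The set $\widetilde W$ cannot be reduced, and no other direction $y$ is admissible for all integrands. Among directionally Lipschitzian integrands, (Q) is the weakest possible condition on the singular subdifferential. We deduce that, for $p\neq2$, the validity of the classical rule with multipliers in $V^\perp$ depends only on the isomorphism class of $L_p/V$. On a product of atomless probability spaces, the bound for the derivative survives two marginal constraints but not three. We do not study cases of equality.

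## 1. Preliminaries.

Let $\mathcal C$ be a subset of a normed space and $\xi\in\mathcal C$. The Clarke tangent cone $T^\uparrow_\xi\mathcal C$ consists of the vectors $v$ such that $d\big(v,r_n^{-1}(\mathcal C-\xi_n)\big)\to0$ whenever $r_n\to0_+$ and $\xi_n\to\xi$ in $\mathcal C$. It is closed and convex, and its polar is denoted by $N^\uparrow_\xi\mathcal C$.

If a function $g$ is finite at $x$, then $g^\uparrow(x;.)$ is the function whose epigraph is $T^\uparrow_{(x,g(x))}\operatorname{epi}g$. We put
$$\partial^\uparrow g(x)=\{x^*:(x^*,-1)\in N^\uparrow_{(x,g(x))}\operatorname{epi}g\},\qquad \partial^\infty g(x)=\{x^*:(x^*,0)\in N^\uparrow_{(x,g(x))}\operatorname{epi}g\}.$$
At a local minimizer, $g^\uparrow(x;.)\ge0$ and $0\in\partial^\uparrow g(x)$. For a lower semicontinuous function in finite dimension, the cone $\partial^\infty g(x)$ is $\{0\}$ if $g$ is Lipschitz near $x$, and it is pointed exactly when $g$ is directionally Lipschitzian at $x$. If $g$ is convex, it is the normal cone to the domain, and $\partial^\uparrow g$ is the usual subdifferential [5, 17].

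In what follows, $(\Omega,\mathcal S,\mu)$ is a nonzero complete $\sigma$-finite measure space, $E$ is a Euclidean space, $1\le p<\infty$ and $1/p+1/q=1$. We fix a bounded function $\rho>0$ with $\int\rho\,d\mu=1$ and put $P=\rho\mu$. Then $L_q(\mu)\subset L_1(P)$. Convergence *in measure* means convergence in $P$-probability, which does not depend on $\rho$. The upper integral is
$$\int^*u\,d\mu=\inf\Big\{\int v\,d\mu:v\in L_1,\ v\ge u\Big\},$$
with $\inf\emptyset=\infty$. We write $L_r(K)$ for the set of selections of a multifunction $K$ that lie in $L_r$, the index $0$ meaning measurable. Measurable selections and Castaing representations are used as in [4].

The integrand $f:\Omega\times E\to\mathbb R\cup\{\infty\}$ is *normal*, that is, jointly measurable and lower semicontinuous in the second variable. It satisfies Giner's condition:

**(C)** For some $a\in L_1$, $x_0\in L_p(\Omega,E)$ and $b\ge0$, one has $f(\omega,e)\ge a(\omega)-b|e-x_0(\omega)|^p$.

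We fix $x\in L_p(\Omega,E)$ with $I_f(x)$ finite, and omit $\omega$ in expressions such as $f(x)$ and $\partial^\uparrow f(x)$.

Let $V$ be a closed subspace of $L_p(\Omega,E)$, let $W=V^\perp\subset L_q(\Omega,E)$, and let $\widetilde W$ be the closure of $W$ in $L_0(\Omega,E)$. The functional $J$ is as in the introduction, and
$$V^\flat=\Big\{y\in V:\int^*\langle z,y\rangle\,d\mu\ge0\text{ for all }z\in\widetilde W\Big\}.$$
Our qualification condition is:

**(Q)** If $z_n\in W$ and $\dfrac{d\big(z_n,\partial^\infty f(x)\big)}{1+|z_n|}\to0$ in measure, then $z_n\to0$ in measure.

It holds if $W=\{0\}$, and also if $\partial^\infty f(x)=\{0\}$ a.e. When $W$ is finite dimensional, compactness of its unit sphere reduces (Q) to the usual condition $W\cap L_0(\partial^\infty f(x))=\{0\}$.

We adopt the geometric setting of [10]. Put
$$H=E\times\mathbb R,\qquad X=L_p(\Omega,E)\times L_1(\Omega,\mathbb R),\qquad U=V\times L_1(\Omega,\mathbb R).$$
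We identify $E$ with $E\times\{0\}$, so that $U^\perp=W$. Let $\xi=(x,f(x))\in X$ and
$$M(\omega)=\operatorname{epi}f(\omega,.),\qquad T(\omega)=T^\uparrow_{\xi(\omega)}M(\omega),\qquad N(\omega)=T(\omega)^\circ,\qquad \mathcal C=(\xi+U)\cap L_0(M).$$
The multifunction $T$ is measurable [10, Proposition 2.2], hence so is $N$.

The map $A(y,u)=(y,\int u\,d\mu)$ sends $X\cap L_0(M)$ onto $\operatorname{epi}I_f$. Moreover, every sequence of $\operatorname{epi}I_f$ converging to $A\xi$ is the image of a sequence of $X\cap L_0(M)$ converging to $\xi$ [10, Propositions 3.2 and 3.4]. Since $A$ does not change the first component, the same two statements hold for $\mathcal C$ and $\operatorname{epi}J$. Lifting sequences in the definition of the tangent cone, as in [10, Lemma 3.3], gives
$$A(T^\uparrow_\xi\mathcal C)\subset\operatorname{epi}J^\uparrow(x;.).\tag{1.1}$$

## 2. Questions of convergence in measure.

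In this section we assume (Q) and convert it into integral estimates. For $u:\Omega\to H$, write $\phi(u)=d(u,N)$. At each $\omega$, the function $\phi$ is sublinear and $1$-Lipschitz.

Suppose that $z_n\in W$ and $\phi(z_n)/(1+|z_n|)\to0$ a.e. At almost every $\omega$, the cluster points of the bounded sequence $z_n/(1+|z_n|)$ lie in $N\cap E=\partial^\infty f(x)$. Hence (Q) gives $z_n\to0$ in measure. By extraction of subsequences, the same holds if $\phi(z_n)/(1+|z_n|)\to0$ only in measure. So for each $\eta>0$ there is $c_\eta$ such that
$$\int\min(1,|z|)\,dP\le\eta+c_\eta\int\frac{\phi(z)}{1+|z|}\,dP\qquad(z\in W).\tag{2.1}$$

The first lemma passes from one element of $W$ to finite families. The use of stable random coefficients comes from the factorization theory of Nikishin and Maurey [15]. Here the coefficients must also respect the cone $N$.

**LEMMA 2.1.** *For each $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ with the following property. If $(z_i)$ is a finite family in $W$, $S=\sum|z_i|$ and $D=\sum\phi(z_i)$, then*
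$$P\big(D>\delta(1+S)\big)\le\delta\ \Longrightarrow\ P(S>1/\delta)\le\varepsilon.$$

PROOF. Let $\Lambda=N\cap(-N)$, and let $\Pi$ be the orthogonal projection onto $\Lambda^\perp$. The cone $\Pi N=N\cap\Lambda^\perp$ is closed, convex and pointed. Hence there is a measurable selection $h$ of $\Lambda^\perp$ with $\langle h,v\rangle\ge|\Pi v|$ for all $v\in N$. Put $\kappa=1+|h|$. Comparing any $u\in H$ with its projection on $N$ gives $|\Pi u|\le\langle h,u\rangle+\kappa\phi(u)$. Consequently
$$\sum|\Pi u_i|\le\kappa\Big(\Big|\Pi\sum u_i\Big|+\sum\phi(u_i)\Big),\qquad\text{and also}\qquad\phi(u)\le|\Pi u|,\tag{2.2}$$
the last inequality because $\Lambda\subset N$.

Let $(\theta_i)$ be independent standard Cauchy variables on an auxiliary probability space. Let $\ell=\dim H$, let $u_1,\dots,u_m\in H$, and put $\sigma=\sum|u_i|$. The coordinates of $\sum\theta_iu_i$ are Cauchy variables of scale at most $\sigma$, and one of them has scale at least $\sigma/\ell$. So for $v\in H$ and $\lambda>0$,
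$$\Pr\Big(\Big|\sum\theta_iu_i\Big|>\lambda\sigma\Big)\le\frac{\ell^2}\lambda,\qquad\Pr\Big(\sigma>\lambda\Big|v+\sum\theta_iu_i\Big|\Big)\le\frac\ell\lambda.\tag{2.3}$$

Suppose the lemma fails for some $\varepsilon$. For all large $n$ there is then a family $(z_{n,i})_i$ with
$$P\big(D_n>(1+S_n)/n\big)\le1/n,\qquad P(S_n>n)>\varepsilon.$$
Put $\tau_n=n^{-1/2}$ and
$$R_n=\sum_i|\Pi z_{n,i}|,\qquad g_n=\sum_i\theta_iz_{n,i},\qquad\zeta_n=\sum_iz_{n,i}+\tau_ng_n.$$
We work on the product of $(\Omega,P)$ with the auxiliary space. Write $Y_n=O(Z_n)$ if $\limsup_n\Pr(Y_n>\lambda Z_n)\to0$ as $\lambda\to\infty$. Write $Y_n=o(Z_n)$ if $\Pr(Y_n>\lambda Z_n)\to0$ for every $\lambda>0$.

By (2.3),
$$|\Pi g_n|=O(R_n),\qquad\tau_nS_n=O(|\zeta_n|).$$
With probability tending to $1$ we have $D_n\le\tau_n(1+\tau_nS_n)$. Thus $D_n=o(1+|\zeta_n|)$. By (2.2),
$$R_n\le\kappa\big(|\zeta_n|+\tau_n|\Pi g_n|+D_n\big).$$
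The term $\kappa\tau_n|\Pi g_n|$ is $o(R_n)$ and can be absorbed in the left side, so $R_n=O(1+|\zeta_n|)$. It follows that
$$\phi(\zeta_n)\le D_n+\tau_n|\Pi g_n|=o(1+|\zeta_n|).$$
For fixed values of the $\theta_i$, the function $\zeta_n$ belongs to $W$. Apply (2.1) to it and integrate over the $\theta_i$. We obtain $\zeta_n\to0$ in probability, and therefore $\tau_nS_n\to0$ in probability. This contradicts $P(S_n>n)>\varepsilon$. ∎

**DEFINITION.** A *weight* is a nonnegative function $w\in L_1\cap L_\infty$ for which there is $c\ge1$ such that
$$\int w|z|\,d\mu\le c\int w\,\phi(z)\,d\mu\qquad(z\in W).\tag{2.4}$$

Sums and positive multiples of weights are weights. The same function $w$ occurs on both sides of (2.4), which will allow an iteration in Section 3. We construct weights by an exhaustion argument of the kind used by Yan [22].

**LEMMA 2.2.** *Let $(F_m)$ be an increasing sequence of measurable sets with $P(F_m)\to1$. There is an increasing sequence of weights $w_j$, each vanishing outside some $F_m$, such that $P(w_j=0)\to0$.*

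PROOF. Take $\varepsilon$ and $\delta$ as in Lemma 2.1, and $F=F_m$ with $P(\Omega\setminus F)<\delta$. As $(z_i)$ ranges over the finite families of $W$, the functions $\delta S-D$ form a convex cone $\mathcal H\subset L_1(P)$. Let $\mathcal A$ be the set of measurable $\alpha$ such that $0\le\alpha\le1_F$ and $\int\alpha h\,dP\le0$ for all $h\in\mathcal H$.

The set $\mathcal A$ is stable under countable convex combinations, so some $\alpha\in\mathcal A$ maximizes $P(\alpha>0)$. Every element of $\mathcal A$ then vanishes a.e. on $Z=F\cap\{\alpha=0\}$.

The function $2\cdot1_Z$ lies in the closure of $\mathcal H|_F-L_1^+$ in $L_1(F,P)$. Otherwise a separating functional would, after normalization, be an element of $\mathcal A$ with positive integral over $Z$. So there are $h_n=\delta S_n-D_n\in\mathcal H$ such that $(2\cdot1_Z-h_n)^+\to0$ in $L_1(F,P)$.

For large $n$ we have $P(h_n<-\delta)\le\delta$. Lemma 2.1 then gives
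$$P(h_n>1)\le P(S_n>1/\delta)\le\varepsilon.$$
Letting $n\to\infty$, we get $P(Z)\le\varepsilon$. Thus $w=\alpha\rho$ is a weight, it vanishes outside $F$, and $P(w=0)\le2\varepsilon$. Take for $w_j$ the sum of the weights obtained for $\varepsilon=1,\frac12,\dots,\frac1j$. ∎

**LEMMA 2.3.** *A function $u\in L_0(\Omega,H)$ belongs to the convex cone $\Gamma=L_0(N)+\widetilde W$ if and only if $\phi(u+z_n)\to0$ in measure for some sequence $(z_n)$ in $W$. In particular $\Gamma$ is closed in measure, and $\Gamma\cap X^*$ is weak\* closed in $X^*$.*

PROOF. The condition is clearly necessary. Conversely, after extraction we may assume that $\phi(u+z_n)\to0$ a.e. Then
$$\phi(z_n)\le G:=|u|+\sup_k\phi(u+z_k)<\infty\quad\text{a.e.}$$
Given $\varepsilon$ and $\delta$ as in Lemma 2.1, choose $t>0$ with $P(tG>\delta)\le\delta$. For any finite system of convex coefficients $(\lambda_n)$, that lemma applied to $(t\lambda_nz_n)$ gives
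$$P\Big(\sum\lambda_n|z_n|>\frac1{t\delta}\Big)\le\varepsilon.$$
So the convex hull of the functions $|z_n|$ is bounded in measure.

We now use [7, Lemma A1.1]: if the convex hull of a sequence of nonnegative random variables $Y_n$ is bounded in probability, then some sequence $Y_n'\in\operatorname{co}\{Y_k:k\ge n\}$ converges a.e. to a finite limit. Apply this successively to the positive and negative parts of the coordinates of $z_n$. We obtain $z_n'\in\operatorname{co}\{z_k:k\ge n\}$ converging a.e. to some $z\in\widetilde W$. By convexity $\phi(u+z)=0$, so $u\in\Gamma$.

Since $\phi$ is $1$-Lipschitz, this description shows that $\Gamma$ is closed in measure. The convex set $\Gamma\cap L_1(P)$ is therefore norm closed, and so weakly closed, in $L_1(P)$. Finally, the inclusion $X^*\subset L_1(P)$ is weak\*-to-weak continuous, because $\rho v\in X$ for every bounded measurable $v$. ∎

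## 3. Epi-derivative and subdifferential of an integral functional on a subspace of $L_p$.

Our principal result is the following.

**THEOREM.** *Let $V$ be a closed subspace of $L_p(\Omega,E)$, $1\le p<\infty$, and let $f$ be a normal integrand satisfying (C). Suppose that $I_f(x)$ is finite and that (Q) holds at $x$.*

*(a) For every $x^*\in\partial^\uparrow J(x)$ there is $z\in\widetilde W$ such that*
$$x^*(\omega)-z(\omega)\in\partial^\uparrow f\big(\omega,x(\omega)\big)\quad\text{a.e.}$$

*(b) For every $y\in V^\flat$,*
$$J^\uparrow(x;y)\le I_{f^\uparrow(x;.)}(y).$$

*In particular, if $x$ is a local minimizer of $I_f$ on $x+V$, then $\partial^\uparrow f(x)$ has a selection in $\widetilde W$.*

The proof rests on an estimate for the normal cone to $\mathcal C$, which we reach through two lemmas. The hypotheses of the Theorem are in force throughout this section.

**LEMMA 3.1.** *Let $w$ be a weight with constant $c$, and let $u:\Omega\to H$ be measurable with $|u|\le w$. There is $t\in L_0(T)$ such that $|t|\le cw$ and $u+t\in U$.*

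PROOF. Regard $W$ as a subspace of $L_1(w\mu;H)$. By (2.4), the linear form $z\mapsto-\int\langle u,z\rangle\,d\mu$ is dominated on $W$ by the sublinear functional $z\mapsto c\int w\phi(z)\,d\mu$. Extend it to $L_1(w\mu;H)$ with the same domination. Since $\phi(z)\le|z|$, the extension has the form $z\mapsto\int w\langle\beta,z\rangle\,d\mu$ with $|\beta|\le c$.

Take for $z$ the pointwise projection of $\beta$ on $N$. Then $\phi(z)=0$ and $\langle\beta,z\rangle=|z|^2$, so $z=0$ a.e. where $w>0$. Hence $t=w\beta$ is a selection of $N^\circ=T$. The function $u+t$ belongs to $X$ and annihilates $W$, so it lies in $U$. ∎

For $s>0$, define
$$\gamma_s(\omega)=\sup\Big\{\frac{d(e+t,M(\omega))}{|t|}:\ e\in M(\omega),\ |e-\xi(\omega)|<s,\ t\in T(\omega),\ 0<|t|<s\Big\},$$
with $\sup\emptyset=0$. Castaing representations of $M$ and $T$ show that $\gamma_s$ is measurable. By the definition of $T(\omega)$ and the compactness of its unit sphere, $\gamma_s(\omega)$ decreases to $0$ as $s\downarrow0$.

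The next lemma is a Lyusternik iteration in which every correction is dominated by one weight.

**LEMMA 3.2.** *Let $r_n\to0_+$ and $\xi_n\in\mathcal C$. Let $F$ be a measurable set on which $\xi_n\to\xi$ and $\gamma_s\to0$ uniformly, and let $w$ be a weight vanishing outside $F$. If $v\in U\cap L_0(T)$ and $|v|\le w$, then*
$$d\big(v,r_n^{-1}(\mathcal C-\xi_n)\big)\to0\quad\text{in }X.$$

PROOF. Let $c$ be the constant of $w$, and let $0<\eta\le1/(2c)$. Choose $s$ with $\gamma_s\le\eta$ on $F$. Take $n$ so large that
$$|\xi_n-\xi|+4r_n\|w\|_\infty<s\quad\text{on }F.$$
Starting from $e_0=\xi_n$ and $t_0=r_nv$, we construct $e_j\in L_0(M)$ and $t_j\in L_0(T)$ such that
$$e_j+t_j\in\xi+U,\qquad|t_j|\le(c\eta)^jr_nw,\qquad|e_j-\xi_n|\le2\sum_{i<j}|t_i|.\tag{3.1}$$

Suppose (3.1) holds at rank $j$. On $F$ we then have $|e_j-\xi|<s$ and $|t_j|<s$, while $t_j=0$ outside $F$. Let $e_{j+1}$ be a measurable nearest point to $e_j+t_j$ in $M$, and put $u_j=e_{j+1}-e_j-t_j$. The definition of $\gamma_s$ gives $|u_j|\le\eta|t_j|$. By Lemma 3.1 and homogeneity, there is $t_{j+1}\in L_0(T)$ with
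$$u_j+t_{j+1}\in U,\qquad|t_{j+1}|\le(c\eta)^{j+1}r_nw.$$
Since $e_{j+1}+t_{j+1}=(e_j+t_j)+(u_j+t_{j+1})$, the conditions (3.1) hold at rank $j+1$.

The sequence $(e_j)$ converges a.e. and in $X$, and $t_j\to0$ in $X$. The limit $e$ therefore belongs to $\mathcal C$. Moreover
$$|e-\xi_n-r_nv|\le\sum_{j\ge0}|u_j|+\sum_{j\ge1}|t_j|\le4c\eta\,r_nw.$$
As $w\in L_p\cap L_1$ and $\eta$ is arbitrarily small, the lemma follows. ∎

**PROPOSITION 3.3.** *One has $N^\uparrow_\xi\mathcal C\subset L_0(N)+\widetilde W$.*

PROOF. Let $r_n\to0_+$, and let $\xi_n\in\mathcal C$ converge to $\xi$ in $X$ and a.e. By Egorov's theorem there are increasing sets $F_m$, with $P(F_m)\to1$, on each of which $\xi_n\to\xi$ and $\gamma_s\to0$ uniformly. Let $\mathcal K$ be the convex cone of those $v\in U\cap L_0(T)$ for which $|v|$ is dominated by a weight vanishing outside some $F_m$. Lemma 3.2 gives
$$d\big(v,r_n^{-1}(\mathcal C-\xi_n)\big)\to0\tag{3.2}$$
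for every $v\in\mathcal K$, and hence for every $v$ in the closure $\overline{\mathcal K}$.

We claim that $\mathcal K^\circ\subset\Gamma$. Let $u\in\mathcal K^\circ$. Take the weights $w_j$ of Lemma 2.2 and put $G_j=\{w_j\ge1/j\}$. These sets increase, have finite $\mu$-measure, and satisfy $P(G_j)\to1$.

In $L_1(G_j,\mu;H)$, consider the convex cone $L_1(N|_{G_j})+W|_{G_j}$. An element of its polar is a bounded selection of $T$ on $G_j$ that annihilates $W|_{G_j}$. Its extension by zero belongs to $U$ and is dominated by a multiple of $w_j$, so it lies in $\mathcal K$. By the bipolar theorem, $u|_{G_j}$ belongs to the closure of this cone. Thus there is $z_j\in W$ with
$$\int_{G_j}\phi(u+z_j)\,d\mu\le1/j.$$
Then $\phi(u+z_j)\to0$ in measure, and Lemma 2.3 proves the claim.

Let $\mathcal T\subset X$ be the polar of $\Gamma\cap X^*$. By the claim, $\mathcal T\subset\overline{\mathcal K}$, so (3.2) holds for all $v\in\mathcal T$. The cone $\mathcal T$ does not depend on $(\xi_n)$ or $(r_n)$, and every convergent sequence of $X$ has an a.e. convergent subsequence. Therefore $\mathcal T\subset T^\uparrow_\xi\mathcal C$. Taking polars and using the weak\* closedness in Lemma 2.3, we obtain
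$$N^\uparrow_\xi\mathcal C\subset\mathcal T^\circ=\Gamma\cap X^*.\qquad∎$$

PROOF OF THE THEOREM. For (a), we have the implications
$$\begin{aligned}
x^*\in\partial^\uparrow J(x)&\Longrightarrow(x^*,-1)\in N^\uparrow_\xi\mathcal C&&\text{(by (1.1))}\\
&\Longrightarrow(x^*-z,-1)\in L_0(N)\text{ for some }z\in\widetilde W&&\text{(Proposition 3.3)}\\
&\Longrightarrow x^*-z\in\partial^\uparrow f(x)\text{ a.e.}
\end{aligned}$$

For (b), let $y\in V^\flat$, and let $u\in L_1$ satisfy $u\ge f^\uparrow(x;y)$ a.e., that is, $(y,u)\in L_0(T)$. Let $(y^*,u^*)\in N^\uparrow_\xi\mathcal C$. By Proposition 3.3 there is $z\in\widetilde W$ with $(y^*+z,u^*)\in L_0(N)$. Hence $\langle z,y\rangle\le-\langle y^*,y\rangle-u^*u$ a.e., and
$$0\le\int^*\langle z,y\rangle\,d\mu\le-\int\big(\langle y^*,y\rangle+u^*u\big)\,d\mu.$$
By the bipolar theorem, $(y,u)\in T^\uparrow_\xi\mathcal C$. Now (1.1) gives $J^\uparrow(x;y)\le\int u\,d\mu$, and we take the infimum over $u$.

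The last assertion is (a) with $x^*=0$. ∎

## 4. Optimality of the Theorem and applications.

Quadratic integrands already show that $\widetilde W$ and $V^\flat$ are the right sets.

**PROPOSITION 4.1.** *For every $z\in\widetilde W$ there is a measurable $\alpha>0$ such that the integrand*
$$f(\omega,e)=\langle z(\omega),e\rangle+\alpha(\omega)|e|^2$$
*satisfies (C), satisfies (Q) at $0$, and has the property that $0$ minimizes $I_f$ on $V$. Consequently $\widetilde W$ cannot be replaced in (a) by a smaller set independent of $f$. Moreover, the inequality in (b) holds at $y\in V$ for all $f$ and $x$ as in the Theorem if and only if $y\in V^\flat$.*

PROOF. Choose $z_n\in W$ converging a.e. to $z$, and put
$$\alpha=\big(1+|z|^2+\sup_n|z-z_n|^2\big)/\rho.$$
Then $f\ge-\rho$, so (C) holds, and (Q) holds because $f(\omega,.)$ is smooth. Also
$$f(\omega,e)\ge\langle z_n,e\rangle-\frac{|z-z_n|^2}{4\alpha}.$$
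The last quotient is at most $\rho$ and tends to $0$ a.e. By dominated convergence, $I_f(v)\ge0=I_f(0)$ for every $v\in V$.

Thus $0\in\partial^\uparrow J(0)$ while $\partial^\uparrow f(0)=\{z\}$, so (a) requires the multiplier $-z$. Finally $J^\uparrow(0;y)\ge0$, so the inequality in (b) forces $\int^*\langle z,y\rangle\,d\mu\ge0$. ∎

For pointed cones, condition (Q) cannot be weakened either.

**PROPOSITION 4.2.** *Let $K$ be a measurable multifunction whose values are pointed closed convex cones in $E$. The following are equivalent.*

*(i) Condition (Q) holds with $K$ in place of $\partial^\infty f(x)$.*

*(ii) Conclusion (a) holds for every normal integrand $f$ satisfying (C) and every $x$ such that $I_f(x)$ is finite and $\partial^\infty f(x)\subset K$ a.e.*

PROOF. The Theorem shows that (i) implies (ii). Suppose that (i) fails. After extraction we have $z_i\in W$ and $\varepsilon>0$ with
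$$P(|z_i|>\varepsilon)>\varepsilon,\qquad\eta_n:=\sum_{i\ge n}\frac{d(z_i,K)}{1+|z_i|}\to0\quad\text{a.e.}$$
The set $B=\{\sum_i|z_i|=\infty\}$ has probability at least $\varepsilon$. Choose $m_n\ge n$ so that $S_n=\sum_{i=n}^{m_n}|z_i|$ satisfies $P(B\cap\{S_n<n\})\le2^{-n}$. Then $S_n\to\infty$ a.e. on $B$. Put
$$\zeta_n=\sum_{i=n}^{m_n}z_i,\qquad f(\omega,e)=\sup_n\big(\langle\zeta_n(\omega),e\rangle-\rho(\omega)/n\big).$$
This is a convex normal integrand with $f(0)=0$. It satisfies (C), since $\zeta_1\in L_q$. For $v\in V$ we have $I_f(v)\ge-1/n$ for all $n$, so $0\in\partial^\uparrow J(0)$.

Fix $\omega$ outside the exceptional null sets, and let $e$ be an interior point of $K(\omega)^\circ$. Such points exist because $K(\omega)$ is pointed. There is $\gamma>0$ with $\langle v,e\rangle\le-\gamma|v|$ for all $v\in K(\omega)$. Comparing each $z_i$ with its projection on $K(\omega)$, we get
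$$\langle\zeta_n,e\rangle\le-\gamma S_n+(\gamma+|e|)\,\eta_n(1+S_n)\le\frac\gamma2(1-S_n)$$
for all large $n$. Hence $f(\omega,e)<\infty$. The domain of $f(\omega,.)$ thus contains the interior of $K(\omega)^\circ$, and so $\partial^\infty f(0)\subset K$.

If $\omega\in B$, then $\langle\zeta_n,e\rangle\to-\infty$. Since each $\rho(\omega)/n$ is positive, it follows that $f(\omega,te)/t\to-\infty$ as $t\downarrow0$. So $\partial^\uparrow f(0)$ is empty a.e. on $B$, and (a) fails. ∎

In general (i) is stronger than $\widetilde W\cap L_0(K)=\{0\}$. Take counting measure on the positive integers, $E=\mathbb R^2$, $K=\{0\}\times\mathbb R_-$, and
$$V=\{(s_j,t_j)_j\in\ell_p:t_j=s_{j+1}\text{ for all }j\}.$$
The elements of $\widetilde W$ are the sequences $(c_{j-1},-c_j)_j$ with $c_0=0$, and only $0$ is a selection of $K$. But the elements of $W$ given by $c_j=n^j$ for $1\le j\le n$ and $c_j=0$ for $j>n$ violate (i).

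We can now decide when the classical multiplier rule is valid.

**COROLLARY 4.3.** *The inclusion*
$$\partial^\uparrow J(x)\subset L_q\big(\partial^\uparrow f(x)\big)+V^\perp$$
*holds for all $f$ and $x$ as in the Theorem if and only if $\widetilde W=W$, and in that case $V^\flat=V$. For $p=1$, this happens exactly when $V$ has finite codimension. For $p\ne1,2$, it happens exactly when $L_p/V$ has no quotient isomorphic to $\ell_p$.*

PROOF. The first assertion follows from the Theorem and Proposition 4.1. By the open mapping theorem for complete metric vector spaces, $\widetilde W=W$ if and only if convergence in measure and convergence in norm coincide on $W$.

Multiplication by $\rho^{-1/q}$ identifies $L_q(\mu)$ with $L_q(P)$ and preserves convergence in measure. Regarding the coordinate index as an additional variable, we may also suppose the functions scalar.

If $q=\infty$, coincidence of the two convergences makes $W$ a closed subspace of $L_2(P)$ contained in $L_\infty$. By Grothendieck's theorem [19, Theorem 5.2], $W$ is finite dimensional. The converse is clear.

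If $1<q<\infty$ and $q\ne2$, the two convergences coincide on a closed subspace of $L_q(P)$ if and only if it contains no isomorphic copy of $\ell_q$. This is due to Kadec and Pełczyński [13] and Rosenthal [18]; see [1, Sections 6.4 and 7.2]. Both properties are determined by separable subspaces, so the choice of probability space is immaterial. Finally $W$ is the dual of the reflexive space $L_p/V$, so it contains $\ell_q$ exactly when $\ell_p$ is a quotient of $L_p/V$. ∎

For example, if $p\ne1,2$, the classical rule holds under (C) and (Q) for every constraint given by a bounded linear surjection of $L_p$ onto a Hilbert space.

At the other extreme, let $V$ be the space of gradients of $W^{1,p}_0(\Omega)$, where $\Omega$ is a bounded open subset of $\mathbb R^n$ and $n\ge2$. A smooth divergence-free field with compact support can be given arbitrary constant values on finitely many disjoint closed balls of $\Omega$. Hence $\widetilde W=L_0$ and $V^\flat=\{0\}$, and nothing remains of (0.1).

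Marginal constraints lie between these extremes. Let $\mu$ be the completed product of probability measures $\mu_1,\dots,\mu_k$ on $\Omega_1\times\dots\times\Omega_k$, and let $E=\mathbb R$. Let $V$ consist of the functions whose conditional expectations $\mathbb E_i$ with respect to each coordinate vanish. Then $V$ is the kernel of the projection $\sum\mathbb E_i-(k-1)\mathbb E$. So $W$ consists of the sums $\sum a_i(\omega_i)$ with $a_i\in L_q(\mu_i)$.

The space $\widetilde W$ consists of the same sums with the $a_i$ merely measurable (compare [20]). Truncation gives one inclusion. For the other, every such sum satisfies
$$z(\omega)=\sum_iz(\omega'_1,\dots,\omega_i,\dots,\omega'_k)-(k-1)z(\omega').$$
Given an a.e. convergent sequence of sums, Fubini's theorem provides one $\omega'$ for which all the terms on the right converge a.e.

The first two parts of the next result reflect an observation of Simons [21] on expectations of sums. The example in (ii) is adapted from [16, Example 2.6].

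**PROPOSITION 4.4.** *For these marginal constraints:*

*(i) If $k=2$, then $V^\flat=V$.*

*(ii) If $k\ge3$ and $\mu_1,\mu_2,\mu_3$ are atomless, then $V\setminus V^\flat$ contains a bounded function.*

*(iii) If $k=2$, then (Q) holds if and only if $\partial^\infty f(x)$ has no nonzero selection of the form $1_{B_1}(\omega_1)-1_{B_2}(\omega_2)$ with $B_1,B_2$ measurable.*

PROOF. (i) Let $y\in V$ and $z=a_1-a_2\in\widetilde W$, with $\int^*zy\,d\mu<\infty$. Truncating $a_1$ and $a_2$ at the levels $\pm m$ gives $z_m\in W$, lying between $0$ and $z$ and converging to $z$. Since $z_my\le(zy)^+\in L_1$, Fatou's lemma yields $0=\lim_m\int z_my\,d\mu\le\int zy\,d\mu$.

(ii) Partition each of the first three factors into sets of measure $1/((j+1)(j+2))$, $j\ge0$. Let $\chi_{i,j,l}$ be the indicator of the product cell $(i,j,l)$, divided by its measure. The function
$$y=\sum_{j\ge0}2^{-j}\big(2\chi_{j,j,j}-\chi_{j+1,0,j}-\chi_{0,j+1,j}\big)$$
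is bounded, and its marginals vanish. Let $z\in\widetilde W$ be equal to $2^i+2^j-2^{l+1}$ on the cell $(i,j,l)$. Then $z=0$ on the cells $(j,j,j)$, and $z=1$ on the other cells occurring in $y$. Hence $\int zy\,d\mu=-4$.

(iii) Put $K=\partial^\infty f(x)$. A selection of the stated form gives a constant sequence violating (Q).

Conversely, suppose that (Q) fails. In one dimension $d(z,K)$ is either $0$ or $|z|$. So there are $z_n=a_n(\omega_1)-b_n(\omega_2)$ that do not tend to $0$ in measure, while $d(z_n,K)\to0$ in measure. The criterion is unchanged when $K$ is replaced by $-K$, as one sees by taking complements. After extraction, we may therefore assume that $\mu(z_n>\varepsilon)>2\varepsilon$ for some $\varepsilon>0$.

Choose quantiles $\alpha_n,\beta_n$ with
$$\mu_1(a_n>\alpha_n)\le\varepsilon\le\mu_1(a_n\ge\alpha_n),\qquad\mu_2(b_n<\beta_n)\le\varepsilon\le\mu_2(b_n\le\beta_n).$$
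Necessarily $\alpha_n>\beta_n+\varepsilon$. At each point of $\Omega$, the levels $c\in(\beta_n,\beta_n+\varepsilon)$ for which $1_{a_n>c}-1_{b_n>c}\notin K$ form a set of length at most $\min(\varepsilon,d(z_n,K))$. By averaging, we can choose $c_n$ in this interval so that $g_n=1_{a_n>c_n}$ and $h_n=1_{b_n>c_n}$ satisfy
$$\mu(g_n-h_n\notin K)\to0,\qquad\int g_n\,d\mu_1\ge\varepsilon,\qquad\int h_n\,d\mu_2\le1-\varepsilon.$$

Pass to weak limits $g$ and $h$ in $L_2(\mu_1)$ and $L_2(\mu_2)$. The products $g_n(1-h_n)$ and $(1-g_n)h_n$ also converge weakly, because their factors depend on different variables. Therefore $g(1-h)=0$ a.e. where $1\notin K$, and $(1-g)h=0$ a.e. where $-1\notin K$.

It follows that $1_{g>c}-1_{h>c}$ is a selection of $K$ for every $c\in(0,1)$. If all these selections vanish, then $g$ and $h$ equal the same constant, which lies in $[\varepsilon,1-\varepsilon]$. In that case $1\in K$ a.e., and we take $B_1=\Omega_1$ and $B_2=\emptyset$. ∎

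To illustrate (iii), let $f$ satisfy (C), and let $x\ge0$ have finite $I_f(x)$ and two a.e. positive marginals. Suppose that $\partial^\infty f(x)\subset\mathbb R_-$, and that $f(\omega,.)$ is Lipschitz near $x(\omega)$ wherever $x(\omega)>0$. A nonzero selection as in (iii) would be nonpositive, hence equal to minus the indicator of a cylinder of positive measure. The function $x$ would vanish on that cylinder, contrary to the positivity of its marginals. Thus (Q) holds. If $x$ is a local minimizer of $I_f$ among the functions with the same marginals, the Theorem gives measurable potentials $a_1,a_2$ such that
$$a_1(\omega_1)+a_2(\omega_2)\in\partial^\uparrow f\big(\omega,x(\omega)\big)\quad\text{a.e.},$$
with no convexity of $f$ and no integrability assumption on its subgradients.
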